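\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\xc}{xc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}

\title{On the Leading Constant in the Extension Complexity\\ of Regular $n$-gons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we prove that the linear extension complexity of the regular $n$-gon is at least $\frac94\ln n-O(\ln\ln n)$, which exceeds $1.559\log_2 n$ for large $n$. The best published lower bound, obtained by counting faces, is about $1.440\log_2 n$, and Vandaele, Gillis and Glineur conjectured that the true value is $2\log_2 n+O(1)$. Our proof puts nonnegative weights on the entries of the slack matrix, and bounds the weight of each rank-one factor by a new Hilbert-type inequality. It also applies to the matrix $[(i-j)^2]$ and to polygonal approximations of the disc. We then construct rank-one factors showing that no choice of nonnegative weights can certify more than $(\frac{15}{8}+o(1))\log_2 n$. The conjecture itself remains open.
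\end{abstract}

\section{Introduction}

The extension complexity $\xc(P)$ of a polytope $P$ is the least number of facets of a polytope that projects onto $P$. A slack matrix of $P$ records the slack of each facet inequality at each vertex. Yannakakis~\cite{Y91} proved that $\xc(P)$ equals the nonnegative rank of this matrix, where $\rank_+(M)$ is the least number of nonnegative rank-one matrices that sum to $M$. For the slack matrix $S_n$ of the regular $n$-gon, $\rank_+(S_n)$ is of order $\log n$. We are interested in the leading constant, which is unknown.

\paragraph{Extension complexity of regular $n$-gons}
\emph{Lower bounds.} We follow the classification of Vandaele, Gillis and Glineur~\cite{VGG17}.
\begin{itemize}
\item \emph{Geometric.} An extension has at least as many faces as its projection~\cite{G15}. Gillis and Glineur~\cite{GG12} refined this count using the upper bound theorem. Goucha, Gouveia and Silva~\cite{GGS17} showed that the resulting bound is asymptotic to $\log_\varphi n\approx1.440\log_2n$, where $\varphi$ is the golden ratio. This is the best published constant that we know of.

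\item \emph{Combinatorial.} The refinement of Sperner's theorem in~\cite{VGG17} bounds the rectangle covering number of $S_n$ from below by $(1+o(1))\log_2n$. Like the geometric bound, it makes no use of regularity.

\item \emph{Convex relaxations.} An \emph{atom} of $M\ge0$ is a matrix $R$ of rank at most one with $0\le R\le M$ entrywise. The self-scaled bound $\tau_+(M)$ of Fawzi and Parrilo~\cite{FP16} is the maximum of $\langle W,M\rangle$ over the matrices $W$ such that $\langle W,R\rangle\le1$ for all atoms $R$. We write $\sigma(M)$ for the same maximum restricted to $W\ge0$. Every term of a nonnegative factorization is an atom, so
\[
\sigma(M)\;\le\;\tau_+(M)\;\le\;\rank_+(M).
\]
In the experiments of~\cite{VGG17}, convex relaxations were typically weaker than the other two classes. The value of $\tau_+(S_n)$ has recently been computed for small $n$~\cite{BVG26}.
\end{itemize}

\emph{Upper bounds.} Ben-Tal and Nemirovski~\cite{BTN01} obtained extensions of logarithmic size by repeated folding, in order to approximate the disc. Fiorini, Rothvoss and Tiwary~\cite{FRT12} proved that $\rank_+(S_n)\le2\lceil\log_2n\rceil$. In~\cite{VGG17}, this bound was lowered by one when $2^{k-1}<n\le3\cdot2^{k-2}$, and the result was conjectured to be optimal. Hrube\v{s}~\cite{H12} proved the analogous bound $2\log_2n+O(1)$ for the linear Euclidean distance matrix $M_n=[(i-j)^2]_{1\le i,j\le n}$.

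\begin{table}[ht]
\centering
\begin{tabular}{|l|c|}
\hline
Bound on $\rank_+(S_n)$ & Coefficient of $\log_2n$\\ \hline\hline
Lower bound, Sperner type \cite{VGG17} & $1$\\
Lower bound, geometric \cite{GG12,GGS17} & $1.440\ldots$\\
Lower bound, Corollary~\ref{main} & $\mathbf{1.559\ldots}$\\ \hline
Ceiling for nonnegative weights, Corollary~\ref{ceiling} & $\mathbf{1.875}$\\ \hline
Upper bound \cite{FRT12,VGG17} & $2$\\ \hline
\end{tabular}
\caption{Leading constants for regular $n$-gons, with the new ones in bold.}
\end{table}

\paragraph{Contribution of the Paper}
Our first result is that
\[
\rank_+(S_n)\;\ge\;\sigma(S_n)\;\ge\;\tfrac94\ln n-O(\ln\ln n).
\]
In particular, the self-scaled bound eventually overtakes the geometric bound. The same estimate holds for $M_n$. Moreover, every convex polygon between concentric discs of radii $1$ and $1+\varepsilon$ has extension complexity at least $0.779\log_2(1/\varepsilon)$ for small $\varepsilon$. For comparison, counting faces gives the coefficient $0.720\ldots$, and folding achieves $1$. These bounds are asymptotic, and we claim no improvement for small $n$.

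Our second result describes how far nonnegative weights can go. Call a pair of Borel functions $u,v:[0,1]\to[0,\infty)$ \emph{admissible} if $u(x)v(y)\le(x-y)^2$ for all $x,y$, and let
\[
J(u,v)=\int_0^1\!\!\int_0^1\frac{u(x)v(y)}{|x-y|^3}\,dx\,dy,
\qquad J^*=\sup_{(u,v)\text{ admissible}}J(u,v).
\]
We show that
\[
\lim_{n\to\infty}\frac{\sigma(S_n)}{\ln n}=\frac2{J^*}
\qquad\text{and}\qquad
\frac{16}{15}\ln2\;\le\;J^*\;\le\;\frac89 .
\]
Hence $\sigma(S_n)\le(\frac{15}8+o(1))\log_2n$, and $\sigma$ cannot prove the conjecture of~\cite{VGG17}. This ceiling is not claimed for $\tau_+(S_n)$ or for $\rank_+(S_n)$.

Section~\ref{slack} reduces the lower bound to an estimate of $J^*$, which is proved in Section~\ref{lower}. Section~\ref{explicit} contains the construction, and Section~\ref{conclusion} discusses what remains open.

\section{From Slack Matrices to Admissible Pairs}\label{slack}

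We say that a nonnegative matrix $M$ has \emph{resolution} $h$ if there are continuous maps $\lambda,\mu$ from $[0,1]$ to nonnegative vectors such that
\begin{equation}\label{res}
(x-y)^2-(x-y)^4\;\le\;\lambda(x)^TM\mu(y)\;\le\;(x-y)^2+h^2
\qquad\text{for all }x,y\in[0,1].
\end{equation}

Let $P$ be a convex polygon between the discs of radii $1$ and $1+\varepsilon$ centered at the origin. The point $(\cos y,\sin y)$ is a convex combination of the vertices of $P$. The affine function $2+2\varepsilon-2\langle(\cos x,\sin x),\cdot\rangle$ is nonnegative on $P$, so it is a nonnegative combination of the facet slacks. Both sets of coefficients can be chosen continuously, by triangulating $P$ and the cone generated by the slacks. For the slack matrix of $P$, the middle term of~\eqref{res} is then $2\varepsilon+2-2\cos(x-y)$, which gives resolution $\sqrt{2\varepsilon}$. Taking $1+\varepsilon=1/\cos(\pi/n)$ shows that $S_n$ has resolution $O(1/n)$.

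Similarly, linear interpolation between $n$ equally spaced points of $[0,1]$, with coefficients divided by $n-1$, shows that $M_n$ has resolution $1/(n-1)$.

\begin{lemma}\label{reduction}
Assume that $J^*<\infty$. As $h\to0$, every matrix $M$ of resolution $h$ satisfies
\[
\sigma(M)\ge\frac2{J^*}\ln\frac1h-O\Big(\ln\ln\frac1h\Big).
\]
\end{lemma}

\begin{proof}
Let $L=\ln(1/h)$, $\eta=L^{-2}$ and $\delta=2h/\eta^2$. Write $D=|x-y|$ and define
\[
W=\iint_{D\ge\delta}\frac{\lambda(x)\mu(y)^T}{D^3}\,dx\,dy\;\ge\;0.
\]
By~\eqref{res}, $\langle W,M\rangle\ge2\ln(1/\delta)-O(1)=2L-O(\ln L)$.

For an atom $R$, we have $\lambda(x)^TR\mu(y)=u(x)v(y)\le D^2+h^2$ with $u,v\ge0$ continuous. Let $A$ and $B$ be the projections onto the two axes of the set where $u(x)v(y)>\eta(D^2+\delta^2)$. We claim that $D^2+h^2\ge h^2/\eta^2$ on $A\times B$. This is clear if $D\ge\delta$. Otherwise, choose $y'$ and $x'$ witnessing $x\in A$ and $y\in B$, and let $\Pi=((x-y')^2+\delta^2)((x'-y)^2+\delta^2)$. Then
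\[
u(x')v(y')\le3\big((x-y')^2+(x'-y)^2+\delta^2\big)+h^2\le4\Pi/\delta^2,
\]
whereas $u(x)v(y')\,u(x')v(y)>\eta^2\Pi$. Hence $u(x)v(y)>\eta^2\delta^2/4=h^2/\eta^2$, which proves the claim.

It follows that $((1-\eta^2)u1_A,\,v1_B)$ is admissible. Outside $A\times B$, we have $u(x)v(y)\le2\eta D^2$ whenever $D\ge\delta$. Therefore
\[
\langle W,R\rangle\le\frac{J^*}{1-\eta^2}+4\eta L=J^*+O(1/L),
\]
and dividing $W$ by this bound gives the result.
\end{proof}

\section{Lower bound for the nonnegative rank of $S_n$}\label{lower}

In this section, we prove that $J^*\le8/9$. Fix a compact set $A\subseteq[0,1]$ of measure $|A|>0$, and a function $u$ that is positive and continuous on $A$ and zero on $\R\setminus A$. For $y\notin A$, let
\[
\bar v(y)=\min_{\xi\in A}\frac{(\xi-y)^2}{u(\xi)},
\qquad
E(y)=\int_A\frac{u(\xi)}{|\xi-y|^3}\,d\xi .
\]
Thus $\bar v$ is the largest possible partner of $u$. We will bound $\int(\bar vE)^2$ by comparing the fluxes of a vector field through horizontal lines in the half-plane $\{z=(x,t):t>0\}$, where $t$ plays the role of a length scale.

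Several ingredients are classical. We use the exponential weight method of Agmon~\cite{A82}, applied to a limiting case of the Caffarelli--Silvestre extension~\cite{CS07}. The weight is regularized in the spirit of Lasry and Lions~\cite{LL86}. The correction in Section~\ref{correction} uses the vector field method for Hardy inequalities and the divergence structure of the Jacobian; compare the calibrations in~\cite{JK00}.

Throughout, $X=t\,\partial_x$ and $T=t\,\partial_t$, so that $TX-XT=X$. For a function $g$, let
\[
\mathcal Hg=\begin{pmatrix}X^2g-Tg&TXg\\TXg&T^2g\end{pmatrix}.
\]
This is the Hessian in the hyperbolic metric. We only need the fact that it differs from $t^2\nabla^2g$ by first-order terms.

\subsection{The smallest parabola above $u$}

At a point $z=(x,t)$, we give a polynomial $q$ of degree at most two the coordinates $(\alpha,\beta,\gamma)$ and the Euclidean norm defined by
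\[
q(x+t\zeta)=t(\alpha+2\beta\zeta+\gamma\zeta^2),
\qquad\|q\|_z^2=\alpha^2+2\beta^2+\gamma^2.
\]
For fixed $q$, we have
\begin{equation}\label{flow}
X(\alpha,\beta,\gamma)=(2\beta,\gamma,0),\qquad T(\alpha,\beta,\gamma)=(-\alpha,0,\gamma).
\end{equation}
The set $\mathcal Q$ of such polynomials with $q\ge u$ on $\R$ is nonempty, closed and convex, and it does not contain $0$. Define
\[
F(z)=\min_{q\in\mathcal Q}\|q\|_z,\qquad f=\ln F.
\]

\begin{lemma}\label{regular}
The function $f$ has a locally Lipschitz gradient, and $e=(a,c):=(Xf,Tf)$ satisfies $|e|\le1$. With $s=\sqrt{1-|e|^2}$ and $H=\mathcal Hf$, we have almost everywhere
\begin{equation}\label{hess}
-K\preceq H\preceq K,\qquad\text{where }K=(1+s)I-\frac{1+2s}{1+s}\,ee^T.
\end{equation}
\end{lemma}

\begin{proof}
First consider $g=\ln\|q\|_z$ for a fixed nonzero $q\ge0$. Scale $q$ to have norm one at the point of interest. Let $s_q=2(\alpha\gamma-\beta^2)\ge0$ and $b=(2\beta,\gamma-\alpha)$, so that $(\alpha+\gamma)^2=1+s_q$ and $|b|^2=1-s_q$. By~\eqref{flow},
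\[
e_q:=(Xg,Tg)=(\alpha+\gamma)b,
\qquad
\mathcal Hg=(\alpha+\gamma)^2I+bb^T-2e_qe_q^T.
\]
Hence $|e_q|^2=1-s_q^2$, and $\mathcal Hg$ is the matrix $K$ associated with $e_q$. In particular, the first two derivatives of $g$ are locally bounded, uniformly in $q$.

Now let $q_0$ be the minimizer at a point $z_0$, with coordinates $(\alpha_0,\beta_0,\gamma_0)$ there. Let $q_1\ge0$ be the polynomial with coordinates $(\gamma_0,-\beta_0,\alpha_0)/F(z_0)^2$ at $z_0$. By~\eqref{flow}, the bilinear form
\[
[q,\tilde q]=\alpha\tilde\gamma-2\beta\tilde\beta+\gamma\tilde\alpha
\]
does not depend on $z$. For $q\in\mathcal Q$, the Cauchy--Schwarz inequality and the optimality of $q_0$ give
\[
\|q\|_z\|q_1\|_z\;\ge\;[q,q_1]\;=\;\langle q,q_0\rangle_{z_0}/F(z_0)^2\;\ge\;1.
\]
Therefore
\[
-\ln\|q_1\|_z\;\le\;f(z)\;\le\;\ln\|q_0\|_z\qquad\text{for all }z,
\]
with equality at $z_0$. So $f$ is locally both semiconvex and semiconcave, and hence has a locally Lipschitz gradient~\cite{LL86}. The three functions have the same gradient at $z_0$. If $f$ is twice differentiable there, comparing their Hessians gives~\eqref{hess}, since $K$ is even in $e$.
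\end{proof}

\begin{lemma}\label{boundary}
We have $F(x,t)\ge t\,u(\xi)/((x-\xi)^2+t^2)$ for all $\xi$. Moreover, as $t\to0$,
\begin{itemize}
\item if $x\in A$, then $tF\to u(x)$ and $e\to(0,-1)$;
\item if $x\notin A$, then $F/t\to1/\bar v(x)$ and $e\to(0,1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(\alpha,\beta,\gamma)$ be the coordinates of the minimizer at $(x,t)$. The previous proof shows that $c=(\gamma^2-\alpha^2)/F^2$. With $\zeta=(\xi-x)/t$, the first claim follows from
\begin{equation}\label{eval}
u(\xi)\le t(\alpha+2\beta\zeta+\gamma\zeta^2)\le tF\,(1+\zeta^2).
\end{equation}

Let $x\in A$ and $\varepsilon>0$. Since $u$ is bounded and upper semicontinuous, $u(x)+\varepsilon+C(\xi-x)^2$ belongs to $\mathcal Q$ for large $C$. Hence $\limsup tF\le u(x)$. Since $tF\ge t\alpha\ge u(x)$, we obtain $tF\to u(x)$ and $\alpha/F\to1$, so $c\to-1$.

Let $x\notin A$. Then $(\xi-x)^2/\bar v(x)$ belongs to $\mathcal Q$, so $F\le t/\bar v(x)$. Apply~\eqref{eval} at a point $\xi$ attaining the minimum that defines $\bar v(x)$. There $u(\xi)=t^2\zeta^2/\bar v(x)$ and $|\zeta|\to\infty$, so $\gamma\ge(1-o(1))\,t/\bar v(x)$. Hence $F/t\to1/\bar v(x)$ and $\gamma/F\to1$, so $c\to1$.
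\end{proof}

\subsection{Improving the gradient bound}\label{correction}

Lemma~\ref{regular} gives $a^2+c^2\le1$. We now show that, up to a divergence, the coefficient of $a^2$ can be raised to $9/8$. Let
\[
d=\sgn(a)\max\{|a|-\tfrac18,0\},\qquad\psi=cd,
\]
and define a bounded measurable vector field $Y=(Y_1,Y_2)$ by
\begin{align*}
Y_1&=0.22\,a\,Tc-0.11\,T\psi-0.08\,\psi,\\
Y_2&=-0.22\,a\,Xc+0.11\,X\psi+0.11(1-c^2)-0.03\,a^2 .
\end{align*}
The decimal coefficients are exact. The identities
\[
X(a\,Tc)-T(a\,Xc)=Xa\,Tc-Ta\,Xc-a\,Xc,\qquad TX\psi-XT\psi=X\psi
\]
hold for smooth functions. By mollification, they hold in the sense of distributions for locally Lipschitz functions. Moreover,
\begin{equation}\label{entries}
Xa=H_{11}+c,\qquad Ta=H_{12},\qquad Xc=H_{12}-a,\qquad Tc=H_{22}.
\end{equation}
Combining these relations gives, in the sense of distributions,
\begin{equation}\label{div}
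XY_1+TY_2=0.22(\det H+a^2)+0.03(X\psi-2a\,Ta).
\end{equation}
The gain comes from the term $0.22a^2$. The determinant may be negative, but~\eqref{hess} bounds it by a multiple of the slack $s^2=1-a^2-c^2$.

\begin{lemma}\label{certificate}
Almost everywhere,
\[
\Sigma:=1-\tfrac98a^2-c^2+XY_1+TY_2-|Y|^2\;\ge\;0,
\]
and $|Y|\le|a|+s$ wherever $|a|\le\frac18$.
\end{lemma}

The proof is an elementary computation from~\eqref{hess}, \eqref{entries} and~\eqref{div}. It is given in Appendix~\ref{app}.

\subsection{A Hilbert-type inequality}

\begin{theorem}\label{hilbert}
With $A$, $u$, $\bar v$ and $E$ as above,
\begin{equation}\label{L2}
\int_{\R\setminus A}\big(\bar v(y)E(y)\big)^2\,dy\;\le\;\Big(\frac{16}9\Big)^2|A|.
\end{equation}
Consequently, $J^*\le8/9$.
\end{theorem}

\begin{proof}
Let $\Lambda=9/8$ and
\[
U(x,t)=\int k(x-\xi,t)\,u(\xi)\,d\xi,
\qquad
k(x,t)=\frac{\Lambda t^2}{2(x^2+\Lambda t^2)^{3/2}}.
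\]
The kernel satisfies $\int k\,dx=1$, $|Xk|\le3k$, $|Tk|\le3k$ and $\Lambda X^2k+T^2k-2Tk=0$. Hence the functions $p_1=X\ln(U/t)$ and $p_2=T\ln(U/t)$ are bounded, and
\[
\Lambda Xp_1+Tp_2=1-\Lambda p_1^2-p_2^2 .
\]

\emph{A monotone flux.} Let $p=(p_1,p_2)$ and
\[
w=\frac{U}{tF},\qquad Z=w^2\,(\Lambda p_1+Y_1,\;p_2+Y_2).
\]
The function $w$ is $C^1$, with $(Xw,Tw)=w(p-e)$. By the product rule and Lemma~\ref{certificate},
\begin{align*}
\frac{XZ_1+TZ_2}{w^2}
&=1-\Lambda p_1^2-p_2^2+XY_1+TY_2\\
&\qquad+2(p_1-a)(\Lambda p_1+Y_1)+2(p_2-c)(p_2+Y_2)\\
&=\Sigma+(\Lambda-1)(p_1-a)^2+|p-e+Y|^2\;\ge\;0.
\end{align*}
Thus $Z$ has nonnegative divergence in the sense of distributions.

Let $\rho^2=\dist(x,A)^2+t^2$. With constants depending on $u$, Lemma~\ref{boundary} gives $1/F=O(\rho^2/t)$, and the formula for $k$ gives $U=O(t^2\min\{\rho^{-2},\rho^{-3}\})$. So $w=O(\min\{1,1/\rho\})$, and
\begin{equation}\label{decay}
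|Z|=O\Big(\frac1{1+x^2+t^2}\Big).
\end{equation}
We can therefore integrate the divergence in $x$. Outside a null set of values of $t$, which we discard, the flux $\Phi(t)=\int_\R Z_2(x,t)\,dx$ is nondecreasing. It tends to $0$ as $t\to\infty$ by~\eqref{decay}, so $\Phi\le0$.

\emph{The limit $t\to0$.} By Lemmas~\ref{boundary} and~\ref{certificate}, we can choose a sequence $t\to0$ along which $\Phi(t)\le0$ and $Y\to0$ for almost every $x$. There are two cases.
\begin{itemize}
\item Let $x\in A$ be a Lebesgue point of $u$. Then $U\to u(x)$, and $TU\to0$ because $\int Tk\,dx=0$. Hence $w\to1$, $p_2\to-1$ and $Z_2\to-1$.
\item Let $x\notin A$. Then $U/t^2\to\frac\Lambda2E(x)$ and $TU/U\to2$. Hence $p_2\to1$ and $Z_2\to(\frac\Lambda2\bar v(x)E(x))^2$.
\end{itemize}
Dominated convergence gives $\frac{\Lambda^2}4\int_{\R\setminus A}(\bar vE)^2-|A|\le0$, which is~\eqref{L2}.

\emph{The bound on $J^*$.} Let $(u,v)$ be admissible, with $u$ not almost everywhere zero. By Lusin's theorem and monotone convergence, it suffices to treat the case where $u$ is as above. Then $v=0$ on $A$ and $v\le\bar v$ elsewhere. By the Cauchy--Schwarz inequality and~\eqref{L2},
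\[
J(u,v)\le\int_{[0,1]\setminus A}\bar vE\le\frac{16}9\sqrt{|A|(1-|A|)}\le\frac89 .\qedhere
\]
\end{proof}

Lemma~\ref{reduction}, applied to the matrices of Section~\ref{slack}, now gives our main result.

\begin{corollary}\label{main}
As $n\to\infty$,
\[
\rank_+(S_n)\;\ge\;\tau_+(S_n)\;\ge\;\sigma(S_n)\;\ge\;\tfrac94\ln n-O(\ln\ln n),
\]
and the same holds for $M_n$. As $\varepsilon\to0$, every convex polygon $P$ between concentric discs of radii $1$ and $1+\varepsilon$ satisfies
\[
\xc(P)\;\ge\;\tfrac98\ln(1/\varepsilon)-O(\ln\ln(1/\varepsilon)).
\]
\end{corollary}

\begin{remark}
With $\Lambda=1$ and $Y=0$, the same proof gives the leading term $2\ln n\approx1.386\log_2n$. The correction $Y$ is what takes the argument past the geometric bound.
\end{remark}

\section{Explicit rank-one factors acting at several scales}\label{explicit}

In this section, we bound $J^*$ from below and deduce an upper bound on $\sigma(S_n)$. Each factor in a folding construction is significant at essentially one length scale. The idea is that, by slowly varying its amplitude, we can make it contribute at a much larger scale as well.

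We start with the folding factor. Let $\theta(x)=2\dist(x,2\mathbb Z)-1$. Its positive and negative parts $\theta_+$ and $\theta_-$ have mean $1/4$, and
\[
\theta_+(x)\theta_-(y)\le\min\{1,(x-y)^2\}.
\]
Let $\Gamma_0(\zeta)$ and $G(\zeta)$ be the means over $x$ of $\theta_+(x)\theta_-(x+\zeta)$ and of $(\theta(x+\zeta)-\theta(x))^2/(4\zeta^2)$, respectively. Then $G(0+)=1$ and $G(\infty)=0$. The usual folding identity (compare~\cite{GG12,H12}) reads
\[
(\theta(x)-\theta(y))^2-(|\theta(x)|-|\theta(y)|)^2=4\theta_+(x)\theta_-(y)+4\theta_-(x)\theta_+(y).
\]
Since $|\theta(x)|$ is a translate of $(1+\theta(2x))/2$, Frullani's integral gives
\begin{equation}\label{ln2}
\int_\R\frac{\Gamma_0(\zeta)}{|\zeta|^3}\,d\zeta=\int_0^\infty\frac{G(\zeta)-G(2\zeta)}\zeta\,d\zeta=\ln2 .
\end{equation}
If folding factors were optimal, that is, if $J^*=\ln2$, then Lemma~\ref{reduction} would give the conjectured leading term $2\log_2n$. This is not the case.

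\begin{theorem}\label{multi}
We have $J^*\ge\frac{16}{15}\ln2$.
\end{theorem}

\begin{proof}
Fix $\varepsilon>0$. By Lusin's theorem, we can find an admissible pair $(u,v)$ and disjoint compact sets $A,B,N\subseteq[0,1]$ of total measure at least $1-\varepsilon$ with the following properties: $u$ is positive and continuous on $A$, $v$ is positive and continuous on $B$, and $J(u1_A,v1_B)\ge J^*-\varepsilon$. For small $\delta>0$, let $\phi$ equal $u$ on $A$, $\delta^2/v$ on $B$, and $\delta$ on $N$. Define
\[
\tilde u(x)=\phi(x)\,\theta_+(x/\delta),\qquad
\tilde v(y)=\frac{\delta^2}{\phi(y)}\,\theta_-(y/\delta)
\]
on $A\cup B\cup N$, and let both functions vanish elsewhere.

We check that $\tilde u(x)\tilde v(y)\le(1+o(1))(x-y)^2$ uniformly as $\delta\to0$.
\begin{itemize}
\item If $x$ and $y$ lie in the same set, the product is at most $\frac{\phi(x)}{\phi(y)}\min\{\delta^2,(x-y)^2\}$. The ratio does not depend on $\delta$, is bounded, and tends to $1$ uniformly as $x-y\to0$.
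\item If $x\in A$ and $y\in B$, the product is at most $u(x)v(y)$.
\item In the remaining cases, the product is $O(\delta)$ and $|x-y|$ is bounded away from zero.
\end{itemize}

By averaging the periodic factors, the contribution of $A\times B$ to $J(\tilde u,\tilde v)$ tends to $\frac1{16}J(u1_A,v1_B)$. On $A\times A$, substitute $y=x+\delta\zeta$. For fixed $\zeta\neq0$, the integral over $x$ tends to $|A|\,\Gamma_0(\zeta)/|\zeta|^3$, by averaging and the continuity of translations in $L^1$. By Fatou's lemma and~\eqref{ln2}, the contribution of $A\times A$ is at least $|A|\ln2-o(1)$. The same holds for $B$ and $N$. Hence
\[
J^*\ge(1-\varepsilon)\ln2+\tfrac1{16}(J^*-\varepsilon).
\]
Since $J^*$ is finite, letting $\varepsilon\to0$ proves the theorem.
\end{proof}

\begin{corollary}\label{ceiling}
As $n\to\infty$, we have $\sigma(S_n)=(2/J^*+o(1))\ln n\le(\frac{15}8+o(1))\log_2n$.
\end{corollary}

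\begin{proof}
By Lemma~\ref{reduction} and Theorem~\ref{multi}, it remains to show that $\sigma(S_n)\le(2/J^*+o(1))\ln n$. Fix a small $\varepsilon>0$. Choose an admissible pair with $J:=J(u,v)\ge J^*-\varepsilon$ whose supports are compact and at distance at least $\eta>0$ from each other. Let
\[
\Gamma(\zeta)=\int_{x,\,x+\zeta\in[0,1]}u(x)v(x+\zeta)\,dx,
\]
so that $\int\Gamma(\zeta)|\zeta|^{-3}d\zeta=J$. Extend $u$ and $v$ to $\R$ by composing them with the $1$-Lipschitz map $\dist(\cdot,2\mathbb Z)$.

Place the facet normals $x_i$ and the vertices $y_j$ on the unit circle, and let $\angle$ denote angular distance. Scaling rows does not change $\sigma$, so we may take $S_n(i,j)=\cos(\pi/n)-\cos D$, where $D=\angle(x_i,y_j)$. For a point $o$ of the circle and a scale $\ell\in[C/n,1/C]$, define
\[
R_{\ell,o}(i,j)=\frac{1-\varepsilon}2\,\ell^2\;
u\Big(\frac{\angle(x_i,o)}\ell\Big)\,v\Big(\frac{\angle(y_j,o)}\ell\Big).
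\]
This entry is zero if $D<\eta\ell$. Otherwise it is at most $\frac{1-\varepsilon}2D_0^2$, where $D_0=\min\{D,\ell\}\in[\eta C/n,1/C]$, while $2S_n(i,j)\ge D_0^2-D_0^4-\pi^2/n^2$. So $R_{\ell,o}$ is an atom, provided that the constant $C\ge1/\varepsilon$ is large enough.

The circle contains $2\lfloor\pi/\ell\rfloor$ arcs that are folded bijectively onto $[0,1]$, half of them with each orientation. Hence the mean of $R_{\ell,o}(i,j)$ over $o$ is at least
\[
\tfrac14(1-\varepsilon)^2\ell^2\big(\Gamma(D/\ell)+\Gamma(-D/\ell)\big).
\]
Integrate against $d\ell/\ell$, whose total mass is at most $\ln n$. If $C/n\le D\le\eta/C$, the result is at least
\[
\tfrac14(1-\varepsilon)^2JD^2\;\ge\;\tfrac12(1-\varepsilon)^2J\,S_n(i,j).
\]
For any feasible $W\ge0$, these entries therefore contribute at most $2\ln n/((1-\varepsilon)^2J)$ to $\langle W,S_n\rangle$.

The other entries contribute $O(1)$, because they are dominated by a sum of $O(1)$ atoms. Those with $D>\eta/C$ are covered by $O(1)$ products of short arcs, on each of which $S_n$ is bounded below by a positive constant. Those with $D<C/n$ lie on $O(1)$ cyclic diagonals. Split each diagonal into $O(1)$ classes whose rows are pairwise at angular distance at least $2C/n$. Placing the common value of the diagonal on all row--column pairs of a class gives an atom. Letting $n\to\infty$ and then $\varepsilon\to0$ finishes the proof.
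\end{proof}

\section{Conclusion}\label{conclusion}

By using the values of the slacks at all length scales, we have raised the leading constant in the lower bound for regular $n$-gons from $1.440\ldots$ to $\frac94\ln2=1.559\ldots$; see Corollary~\ref{main}. The best constant obtainable from nonnegative weights is exactly $2\ln2/J^*$, and it would be interesting to determine $J^*$.

This constant is at most $15/8$, so a proof of the conjecture of~\cite{VGG17} needs either weights of both signs or an argument of a different kind. We do not know whether factors like those of Section~\ref{explicit} can be used to shorten an exact factorization of $S_n$.

{\small
\begin{thebibliography}{99}
\bibitem{A82} S.~Agmon, \emph{Lectures on Exponential Decay of Solutions of Second-Order Elliptic Equations}, Princeton University Press, 1982.
\bibitem{BVG26} T.~Baeckelant, A.~Vandaele, N.~Gillis, Computing lower bounds on the nonnegative rank via non-convex optimization solvers, arXiv:2605.14058, 2026.
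\bibitem{BTN01} A.~Ben-Tal, A.~Nemirovski, On polyhedral approximations of the second-order cone, \emph{Math. Oper. Res.} 26 (2001), 193--205.
\bibitem{CS07} L.~Caffarelli, L.~Silvestre, An extension problem related to the fractional Laplacian, \emph{Comm. Partial Differential Equations} 32 (2007), 1245--1260.
\bibitem{FP16} H.~Fawzi, P.~A.~Parrilo, Self-scaled bounds for atomic cone ranks: applications to nonnegative rank and cp-rank, \emph{Math. Program.} 158 (2016), 417--465.
\bibitem{FRT12} S.~Fiorini, T.~Rothvoss, H.~R.~Tiwary, Extended formulations for polygons, \emph{Discrete Comput. Geom.} 48 (2012), 658--668.
\bibitem{GG12} N.~Gillis, F.~Glineur, On the geometric interpretation of the nonnegative rank, \emph{Linear Algebra Appl.} 437 (2012), 2685--2712.
\bibitem{G15} M.~X.~Goemans, Smallest compact formulation for the permutahedron, \emph{Math. Program.} 153 (2015), 5--11.
\bibitem{GGS17} A.~P.~Goucha, J.~Gouveia, P.~M.~Silva, On ranks of regular polygons, \emph{SIAM J. Discrete Math.} 31 (2017); arXiv:1610.09868.
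\bibitem{H12} P.~Hrube\v{s}, On the nonnegative rank of distance matrices, \emph{Inform. Process. Lett.} 112 (2012), 457--461.
\bibitem{JK00} W.~Jin, R.~V.~Kohn, Singular perturbation and the energy of folds, \emph{J. Nonlinear Sci.} 10 (2000), 355--390.
\bibitem{LL86} J.-M.~Lasry, P.-L.~Lions, A remark on regularization in Hilbert spaces, \emph{Israel J. Math.} 55 (1986), 257--266.
\bibitem{VGG17} A.~Vandaele, N.~Gillis, F.~Glineur, On the linear extension complexity of regular $n$-gons, \emph{Linear Algebra Appl.} 521 (2017), 217--239.
\bibitem{Y91} M.~Yannakakis, Expressing combinatorial optimization problems by linear programs, \emph{J. Comput. System Sci.} 43 (1991), 441--466.
\end{thebibliography}
}

\appendix

\section{Proof for Lemma~\ref{certificate}}\label{app}

The eigenvalues of $K$ are $1+s$ and $2s^2\le1+s$, and $Ke=2s^2e$. By~\eqref{hess}, $H=K^{1/2}OK^{1/2}$ for some matrix $O$ of operator norm at most one. Hence $|\det H|\le2s^2(1+s)$, and every vector $\chi$ satisfies
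\begin{equation}\label{Hchi}
|H\chi|^2\le(1+s)\,\chi^TK\chi=(1+s)^2|\chi|^2-(1+2s)(e\cdot\chi)^2,
\qquad
(e\cdot H\chi)^2\le2s^2\,\chi^TK\chi .
\end{equation}
By~\eqref{div},
\[
\Sigma=s^2+0.22\det H+0.095a^2+0.03(X\psi-2aH_{12})-|Y|^2 .
\]
Changing the signs of $a$ and $H_{12}$ preserves~\eqref{hess}, $\Sigma$ and $|Y|$, so we may assume that $a\ge0$.

\medskip\noindent\textbf{Case 1: $a\le1/8$.}
Almost everywhere on this set, $\psi$ and its gradient vanish. By~\eqref{entries},
\[
Y=0.22\,a\,(H_{22},-H_{12})+(0,\;0.3a^2+0.11s^2).
\]
Taking $\chi=(0,1)$ in~\eqref{Hchi} gives
\[
H_{12}^2+H_{22}^2\le(1+2s)a^2+2s^2(1+s)\le(a+2s)^2 .
\]
Therefore
\[
|Y|\le0.52a^2+0.44as+0.11s^2\le0.065a+0.165s,
\]
which proves the second claim of the lemma. It also gives $|Y|^2\le0.005a^2+0.03as+0.03s^2$, and hence
\[
\Sigma\ge(0.53-0.44s)s^2-0.15as+0.03a^2 .
\]
For $s\le1/2$, this is nonnegative because $4\cdot0.31\cdot0.03\ge0.15^2$. For $s\ge1/2$, it is nonnegative because $0.09s\ge0.15a$.

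\medskip\noindent\textbf{Case 2: $a>1/8$.}
Here $d=a-\frac18\in(0,\frac78]$. Let
\[
\omega=1+\frac a8\in\Big[1,\frac98\Big],\qquad\chi=\Big(c,\,-a-\frac18\Big),\qquad g=(g_1,g_2)=H\chi .
\]
Since $e\cdot\chi=-c/8$ and $|\chi|^2=\omega^2-\frac{63}{64}s^2+\frac1{64}c^2$, we have
\[
(1+s)\,\chi^TK\chi=(1+s)^2\big(\omega^2-\tfrac{63}{64}s^2\big)+\tfrac1{64}s^2c^2\le(1+s)^2\omega^2 .
\]
So~\eqref{Hchi} gives
\begin{equation}\label{gbound}
|g|\le(1+s)\omega,\qquad|e\cdot g|\le2s\omega .
\end{equation}
By~\eqref{entries},
\begin{gather*}
Y_1=-0.11g_2-0.08cd,\qquad Y_2=0.11(g_1+\omega)+0.08a^2,\\
X\psi-2aH_{12}=g_1+\omega-s^2-2a^2 .
\end{gather*}
Expanding $|Y|^2$ and using $a^2g_1+cdg_2=d\,(e\cdot g)+(\omega-1)g_1$, we obtain
\begin{align*}
\Sigma={}&0.97s^2+0.22\det H+0.035a^2+0.03\omega-0.0121\omega^2-0.0176a^2\omega\\
&-0.0064(a^4+c^2d^2)-0.0121|g|^2-0.0176\,d\,(e\cdot g)+(0.0476-0.0418\omega)\,g_1 .
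\end{align*}
The coefficient of $g_1$ is positive because $\omega\le9/8$. Inserting~\eqref{gbound}, the bound on $\det H$ and $c^2\le1-a^2$ yields
\[
\Sigma\ge\Sigma_0-\Sigma_1s+(0.514-0.44s)s^2,
\]
where
\begin{align*}
\Sigma_0&=0.035a^2-0.0176\,\omega ad-0.0064\big(d^2+a^2(a^2-d^2)\big),\\
\Sigma_1&=\omega\,(0.0476-0.0176\omega+0.0352d).
\end{align*}
Since $a=d+\frac18\le1$ and $a^2-d^2=\frac d4+\frac1{64}$,
\begin{align*}
\Sigma_0&\ge0.0349a^2-0.0214ad-0.0064d^2\ge0.00054+0.006d+0.007d^2,\\
0\le\Sigma_1&\le\omega(0.03+0.0352d)\le0.0305+0.044d\le0.069 .
\end{align*}

Suppose first that $s\ge0.16$. The concave function $(0.514-0.44s)s$ exceeds $0.07$ at $s=0.16$ and at $s=1$. It therefore exceeds $\Sigma_1$ on this range, and $\Sigma\ge0$.

Suppose now that $s\le0.16$. Then $\Sigma\ge\Sigma_0-\Sigma_1s+0.44s^2$, which is nonnegative because
\[
4\cdot0.44\,\Sigma_0\;\ge\;0.00095+0.01d+0.012d^2\;\ge\;(0.0305+0.044d)^2\;\ge\;\Sigma_1^2 .
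\]
This proves the lemma. \qed

\end{document}
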